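# Depth versus Dimension for Neural Network Approximate Identities: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui-Thanh's framework derives universality from a network that is integrable with nonzero integral, and builds such a network on $\mathbb R^n$ by an $n$-fold composition. We determine how far this construction can be improved. Let $d_\sigma(L)$ be the largest dimension in which such a network exists with activation $\sigma$, $L$ hidden layers, and any width. The main result is *a description of all sequences $d_\sigma$ that occur under the hypotheses of the framework*. First, for activations with an integrable $k$th derivative, $k\ge1$, they are exactly those with $d(1)=1$ and $d(L+1)\ge k\,d(L)+1$. Second, if the derivative is only bounded, the inequality becomes $d(L+1)\ge k\,d(L)$. Third, for generalized sigmoids every nondecreasing sequence starting at $1$ occurs. In particular, there is a $C^1$ generalized sigmoid for which no nonzero network of any depth is integrable on the plane, which answers a question left open by Bui-Thanh. Fourth, there is an increasing $C^1$ sigmoid for which every nonzero integrable network on $\mathbb R^n$ has at least $n$ hidden layers and $2n$ neurons. The $n$-fold composition attains both numbers.

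**Highlights**

- All possible relations between depth and dimension are determined for four classes of activations.
- The depth needed for density in $L^1(\mathbb R^n)$, $n\ge2$, can be any nondecreasing function of $n$ with values in $\{2,3,\dots,\infty\}$.
- The $n$-fold composition is exactly optimal, in depth and in size, for the class of bounded increasing activations.
- The lower bounds allow arbitrary weights and skip connections.

## 1. Introduction

A network can approximate a function by building one bump and adding up shrunken translates of it. On compact sets the choice of activation hardly matters, since one hidden layer is enough for every continuous activation that is not a polynomial [6]. A bump that is integrable on the whole space is harder to obtain. *How many layers does it take?*

One hidden layer never suffices when $n\ge2$; see [3], [10, Section 7] and [15]. Chui, Li and Mhaskar [3] obtained localized approximation with two hidden layers of threshold units. For ReLU, Moon [8] built an approximate identity by repeated composition, Wang and Qu [15] proved that two hidden layers are dense in $L^p(\mathbb R^n)$, and Nguyen et al. [9] added rates. In the uniform norm on $\mathbb R^n$, van Nuland [13] showed that layers beyond the second add nothing when the activation has finite limits at $\pm\infty$. In all these results two hidden layers are enough. Depth separations such as [11, 12] are of another kind, since they restrict the size of the shallower network.

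Bui-Thanh [2] extended Moon's construction to whole classes of activations. With $\mathcal B(t,h)$ the $k$th central difference of $\sigma$ at $t$ with step $h$, he considered
$$\mathfrak B(x)=\mathcal B\big(x_n,\mathcal B(x_{n-1},\dots,\mathcal B(x_1,1))\big).\tag{1}$$
This network has $n$ hidden layers of $k+1$ neurons each. It is integrable if $k\ge1$ and $\sigma^{(k)}$ is integrable and bounded [2, Theorem 8]. For generalized sigmoids that are not monotone, its integrability was left open [2, Section 7.2.3].

Our objective is to find everything that these hypotheses imply about depth. The contributions are as follows. i) We prove growth laws that improve on (1): an integrable $k$th derivative turns dimension $m$ into dimension $km+1$ with one more layer (Theorem 1). ii) We construct activations for which the fastest possible decay of a network is prescribed separately at each depth (Theorem 2). iii) We deduce that the growth laws are the only constraints, and settle the open question negatively (Theorem 3). iv) We show that for $k=1$ neither a layer nor a neuron can be saved in (1) in general (Theorem 4).

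The activations in our lower bounds are specially built, and can be taken arbitrarily close to the logistic function. Designing an activation to test the limits of a general theorem is an idea used by Maiorov and Pinkus [7]. Vlačić and Bölcskei [14], following Fefferman's work on $\tanh$ [4], designed activations for which deep neurons never cancel exactly; our Lemma 3 bounds how nearly they can cancel. Its proof uses random series in the style of [5] and a standard net argument. The form of Theorem 3 is modelled on Bernstein's lethargy theorem [1].

Section 2 fixes notation and Section 3 introduces the dimension profile. Section 4 proves the growth laws. Section 5 presents the probabilistic tool, which Section 6 uses to prescribe decay. Section 7 contains the classification, Section 8 the optimality of (1), and Section 9 the conclusions. The proofs of the technical lemmas are in the appendices.

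## 2. Notations

All activations $\sigma:\mathbb R\to\mathbb R$ are continuous. A *network* on $\mathbb R^n$ with $N$ neurons is given by
$$u_i(x)=w_i\cdot x+b_i+\sum_{m<i}c_{im}\,\sigma(u_m(x)),\qquad i=1,\dots,N+1,\tag{2}$$
and its output is $F=u_{N+1}$. The *layer* of neuron $i\le N$ is $\ell(i)=1+\max\{\ell(m):c_{im}\ne0\}$, with $\max\emptyset=0$. The *depth* is the largest layer. We write $\mathcal N_L(\mathbb R^n)$ for the vector space of outputs of networks of depth at most $L$. All skip connections are allowed, so (1) belongs to $\mathcal N_n(\mathbb R^n)$.

The two hypotheses of [2, Section 8], with distributional derivatives, are
$$\mathbf{C1}_k:\ \sigma^{(k)}\in L^1(\mathbb R),\qquad\qquad \mathbf{C2}_k:\ \sigma^{(k)}\in L^\infty(\mathbb R).$$
A *generalized sigmoid* has distinct finite limits at $\pm\infty$ and approaches them at the rate $O(|t|^{-1-\alpha})$ for some $\alpha>0$.

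Let $\delta_h\phi(t)=\phi(t+h/2)-\phi(t-h/2)$. If $k\ge1$ and $\phi^{(k)}$ is locally integrable, then
$$\delta_{h_1}\cdots\delta_{h_k}\phi(t)=h_1\cdots h_k\int_{[-1/2,1/2]^k}\phi^{(k)}(t+s\cdot h)\,ds.\tag{3}$$
Since $h^{-r}\delta_h^r\sigma\to\sigma^{(r)}$ in distributions, we also have:

**(P)** If $\sigma$ is not a polynomial, then for each $r$ there are arbitrarily small $h>0$ with $\delta_h^r\sigma\not\equiv0$.

## 3. Kernels and dimension profiles

**Definition 1.** A *kernel* is an integrable function with nonzero integral. An activation is a *network approximate identity* (nAI) if some finite sum $\sum_i\alpha_i\sigma(w_it+b_i)$ is a kernel on $\mathbb R$. The *dimension profile* of an nAI is
$$d_\sigma(L)=\sup\{n:\mathcal N_L(\mathbb R^n)\text{ contains a kernel}\},\qquad L\ge1.$$

The nAI property is that of [2, Definition 2]. We have made explicit the nonzero integral needed to normalize an approximate identity.

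**Lemma 1.** *Let $\sigma$ be an nAI. Then $d_\sigma$ is nondecreasing and $d_\sigma(1)=1$. The following are equivalent: i) $n\le d_\sigma(L)$; ii) $\mathcal N_L(\mathbb R^n)$ contains a kernel; iii) $\mathcal N_L(\mathbb R^n)\cap L^1$ is dense in $L^1(\mathbb R^n)$.*

*Proof.* These facts are standard. By Fubini's theorem, a kernel in two or more variables has a slice $F(\cdot,c)$ that is a kernel, so i) and ii) are equivalent. Let $\int F=1$ and $F_\theta=\theta^{-n}F(\cdot/\theta)$. For $f\in L^1$, the function $f*F_\theta$ lies in the closed span of the translates of $F_\theta$ and tends to $f$. Thus ii) implies iii), and the converse is clear.

Monotonicity is clear. For $n\ge2$, each $F\in\mathcal N_1(\mathbb R^n)$ is a finite sum of functions, the $i$th of which is invariant under translation by some $v_i\ne0$. If $F\in L^1$, applying the corresponding differences gives $\widehat F(\xi)\prod_i(e^{\mathrm i\xi\cdot v_i}-1)=0$. Hence $F=0$. ∎

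## 4. Three growth laws for the profile

The composition (1) uses the same step in all $k$ differences. We give each difference its own group of variables. Some care is needed to keep the integral nonzero, and for this we mollify $\sigma$, as in [6].

**Lemma 2.** *Let $\sigma$ satisfy $\mathbf{C2}_k$ and not be a polynomial. Let $K\ge k\ge1$, and let $V_1,\dots,V_K\in\mathcal N_L(\mathbb R^n)$ be functions whose product is a kernel. Suppose that the functions*
$$F_{\theta,b}(x)=\delta_{\theta V_1(x)}\cdots\delta_{\theta V_K(x)}\sigma(b),\qquad 0<\theta\le1,\ b\in\mathbb R,$$
*have a common integrable majorant. Then one of them is a kernel in $\mathcal N_{L+1}(\mathbb R^n)$.*

*Proof.* Each $F_{\theta,b}$ is a signed sum of the neurons $\sigma(b+\frac\theta2\sum_i\pm V_i)$, so it lies in $\mathcal N_{L+1}$. Choose $\chi\in C_c^\infty(\mathbb R)$ such that $\phi(t)=\int\chi(b)\sigma(t+b)\,db$ has $\phi^{(K)}(0)\ne0$. By $\mathbf{C2}_k$, the function $\phi^{(K)}$ is bounded. Fubini's theorem, (3) and dominated convergence give
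$$\lim_{\theta\to0}\theta^{-K}\int\chi(b)\int F_{\theta,b}(x)\,dx\,db=\phi^{(K)}(0)\int V_1\cdots V_K\,dx\ne0.\qquad∎$$

**Theorem 1.** *Let $\sigma$ be an nAI and $k,L\ge1$.*

i) *If $\sigma$ is bounded and monotone, then $d_\sigma(L+1)\ge d_\sigma(L)+1$.*

ii) *If $\sigma$ satisfies $\mathbf{C2}_k$, then $d_\sigma(L+1)\ge k\,d_\sigma(L)$.*

iii) *If $\sigma$ satisfies $\mathbf{C1}_k$, then $d_\sigma(L+1)\ge k\,d_\sigma(L)+1$.*

*Proof.* An nAI is not a polynomial. Let $B\in\mathcal N_L(\mathbb R^m)$ be a kernel.

The first assertion is the step of [2, Theorem 3]. With $J=\sigma(\infty)-\sigma(-\infty)\ne0$ we have $\int\delta_h\sigma=hJ$ and $\|\delta_h\sigma\|_1=|hJ|$. So $\delta_{B(y)}\sigma(t)$ is a kernel on $\mathbb R^{m+1}$.

For the second, write $y=(y_1,\dots,y_k)\in(\mathbb R^m)^k$ and apply Lemma 2 with $V_i=B(y_i)$. By (3), a majorant is $\|\sigma^{(k)}\|_\infty\prod_i|B(y_i)|$.

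For the third, write $x=(t,y)\in\mathbb R^{km+1}$ and put
$$F(t,y)=\delta_{B(y_1)}\cdots\delta_{B(y_k)}\sigma(t).$$
By (3), $\|F\|_1\le\|\sigma^{(k)}\|_1\|B\|_1^k$. For $h\ne0$, the function $\delta_h^k\sigma$ is the convolution of $\sigma^{(k)}\ne0$ with a bounded, compactly supported spline whose Fourier transform has isolated zeros. It is therefore bounded, integrable and nonzero. In particular $F\not\equiv0$.

The integral of $F$ may vanish, so we perturb the variable $t$. Let $\zeta=\delta_1^k\sigma/\|\delta_1^k\sigma\|_\infty$. For $a\in\mathbb R^{km+1}$, $\beta\in\mathbb R$ and $|\theta|,|b|\le1$, consider
$$x\mapsto F\big(t+b+\theta\zeta(a\cdot x+\beta),\,y\big).\tag{4}$$
This lies in $\mathcal N_{L+1}$, because $t$ enters $F$ only through the outer neurons. The integral of its modulus over $b\in[-1,1]$ is at most $F^*(x)=\int_{-2}^2|F(t+b,y)|\,db$, and $F^*\in L^1$. So for fixed $a,\beta,\theta$, the function (4) is integrable for almost every $b$.

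Suppose that none of the functions (4) is a kernel. For $\chi\in C_c^\infty(-1,1)$ let $G(t,y)=\int\chi(b)F(t+b,y)\,db$. Then
$$\int G\big(t+\theta\zeta(a\cdot x+\beta),y\big)\,dx=0\qquad\text{for }|\theta|\le1.$$
Since $|\partial_tG(t+c,y)|\le\|\chi'\|_\infty F^*(x)$ for $|c|\le1$, we may differentiate at $\theta=0$. This gives $\int\partial_tG(x)\,\zeta(a\cdot x+\beta)\,dx=0$ for all $a,\beta$. Take the Fourier transform in $\beta$ at some $\omega\ne0$ with $\widehat\zeta(\omega)\ne0$. We get $\int\partial_tG(x)e^{\mathrm i\omega a\cdot x}dx=0$ for all $a$, so $\partial_tG=0$. As $G$ is integrable, $G=0$. Since $\chi$ was arbitrary, $F=0$, a contradiction. ∎

**Remark 1.** The logistic, $\tanh$, softplus, GELU, SiLU and Mish activations satisfy $\mathbf{C2}_k$ for every $k\ge1$. Their profile is therefore $(1,\infty,\infty,\dots)$.

## 5. Networks with a random activation cannot be small

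We perturb the activation in stages $j=j_0,j_0+1,\dots$, where $j_0\ge2$. Put
$$R_j=e^{j!},\qquad q_j=(j!)^2=(\log R_j)^2,\qquad Q_j=[-R_j/q_j,\,R_j/q_j]^n.$$
We drop the index $j$ when it is fixed. Constants $C$ never depend on $j$.

Fix $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac12,\frac12]$. A *ripple* with range $H$, mesh $h\le H/2$ and amplitude $A$ is the random function
$$\eta(t)=A\sum_{\mu\in\mathbb Z,\ |\mu|\le H/h+1}\xi_\mu\,\varphi(t/h-\mu),$$
where the $\xi_\mu$ are independent and uniform on $[-1,1]$. For every realization,
$$\operatorname{supp}\eta\subset[-2H,2H],\qquad\|\eta^{(r)}\|_\infty\le C_rAh^{-r}.\tag{5}$$
A *random activation* is a deterministic Lipschitz function $\sigma_*$ plus independent ripples, finitely many per stage, with $\sum(A+A/h)<\infty$. Its Lipschitz constant and $\|\sigma-\sigma_*\|_\infty$ have deterministic bounds.

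Regard each $u_i$ in (2) as a *form* $P=w\cdot x+b+\sum_mc_mg_m$, where the symbol $g_m$ stands for $\sigma(u_m)$. Call $w$ its *linear part*. Let $m(P)$ be the largest $m$ with $c_m\ne0$, or $0$ if there is none.

A network is *reduced* if the forms $u_1,\dots,u_N$ are nonconstant and pairwise distinct, the form $u_{N+1}$ is nonzero, and the neurons are numbered in order of their layers. Every nonzero output has a reduced representation of no greater size or depth: absorb constant neurons into biases, merge duplicates, repeat, and renumber.

The *pattern* of a network records $n$, $N$, which parameters vanish, and which pairs of parameters are equal. There are countably many patterns.

**Lemma 3.** *Let $\sigma$ be a random activation, and fix the pattern of a reduced network. For every large $j$, assign to each neuron $i$ a ripple of stage $j$, with data $(H_i,h_i,A_i)$, and put $A_0=1$. Assume for each $i\le N$:*

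- **S1.** *Either $H_i=R_j$, or else $H_i=q_j$, $w_i=0$ and $\sigma_*$ is bounded.*
- **S2.** *Each of the forms $P=u_i$ and $P=u_i-u_{i'}$, $i'<i$, satisfies one of the following: (a) $h_i\le A_{m(P)}/q_j^2$; (b) $h_i\le R_j/q_j^3$, the linear part of $P$ is nonzero, and $\sigma_*$ is bounded.*
- **S3.** *$A_i\ge R_j^{-C}$.*

*Then, almost surely, every network with this pattern satisfies, for all sufficiently large $j$,*
$$|F|\ge q_j^{-1}\min_{0\le i\le N}A_i\quad\text{on at least half of }Q_j.$$

The proof is in Appendix A. The idea is that the noise in earlier neurons keeps the argument of neuron $i$ at least two meshes away from all previous arguments. Neuron $i$ then reads a random coefficient that no earlier neuron has seen. The conclusion holds for all weights at once, so the weights may depend on $\sigma$.

## 6. The decay at every depth can be prescribed

Let $\sigma_0$ be a smooth, non-affine function whose derivatives of each order $r\ge1$ are bounded, with $\sigma_0''(t)=O(e^{-|t|/2})$. The Gaussian and the activations in Remark 1 qualify.

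Fix an integer $k\ge1$, an index $\Lambda\in\{2,3,\dots,\infty\}$, and real numbers
$$0=e_0<e_1<e_2<\cdots,\qquad e_\ell\ge k\,e_{\ell-1}\qquad(1\le\ell<\Lambda).$$
Put $e_\ell=\infty$ for $\ell\ge\Lambda$. Let $\kappa_0=0$ and $\kappa_\ell=k(\kappa_{\ell-1}+2)+2$, and define
$$A_{j,\ell}=R_j^{-e_\ell}q_j^{-\kappa_\ell},\qquad h_{j,\ell}=A_{j,\ell-1}/q_j^2.$$
These choices give
$$A_{j,\ell}\,h_{j,\ell}^{-k}=R_j^{\,ke_{\ell-1}-e_\ell}\,q_j^{-2}.\tag{6}$$

Let $m_j$ be the largest $m<\Lambda$ with $e_m\le\sqrt j$ and $\kappa_m\le j$. Then $m_j\le j$, and every $\ell<\Lambda$ satisfies $\ell\le m_j$ for large $j$. For $1\le\ell\le m_j$, let $\eta_{j,\ell}$ be a ripple with range $R_j$, mesh $h_{j,\ell}$ and amplitude $A_{j,\ell}$.

To obtain monotone examples we also use *ramps*. Fix a smooth nondecreasing $\psi$ with $\psi'=1$ on $[-2,2]$ and $\psi'=0$ outside $[-3,3]$. For $\lambda\in\{0,1\}$ define
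$$\sigma=\sigma_0+\lambda\sum_{j\ge j_0}q_j^{-1}\psi(\cdot/R_j)+\eta,\qquad\eta=\sum_{j\ge j_0}\sum_{\ell=1}^{m_j}\eta_{j,\ell}.\tag{7}$$
The next two lemmas hold for every realization and are proved in Appendix B.

**Lemma 4.** *Formula (7) defines a random activation, and:*

i) *$\sigma\in C^k$, and $\|\sigma-\sigma_0\|_{C^k}\to0$ as $j_0\to\infty$.*

ii) *$\eta(t)=O(|t|^{-e_1})$. If $e_1\ge1$, then $\|\eta\|_1\to0$ as $j_0\to\infty$.*

iii) *If $e_\ell\ge ke_{\ell-1}+1$ for $1\le\ell<\Lambda$, $\lambda=1$, and $j_0$ is large, then $\sigma-\sigma_0$ is nondecreasing and its derivatives of orders $1,\dots,k$ are integrable.*

We take $j_0$ so large that $\sigma$ is not affine. Being Lipschitz, it is then not a polynomial.

**Lemma 5.** *Let $2\le L\le\Lambda$ be finite. If $L=\Lambda$, replace $e_L$ by any finite number larger than $e_{L-1}$; this does not change $\sigma$. Let $r>\max(e_1,1/e_1)$ be an even integer with $r(e_\ell-e_{\ell-1})>e_{\ell+1}$ for $1\le\ell<L$. Then for each constant $C_0$ and all large $j$:*

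i) *$|\delta_h^r\sigma(t)|\le CA_{j,1}$ if $|h|\le1$ and $|t|\ge4R_{j-1}$.*

ii) *$\|\delta_h^r\sigma\|_\infty\le CA_{j,\ell+1}$ if $1\le\ell<L$ and $|h|\le C_0A_{j,\ell}$.*

**Theorem 2.** *Almost surely, the activation (7) has the following properties for all $L\ge2$, $n\ge1$ and $1\le p<\infty$. The space $\mathcal N_L(\mathbb R^n)$ contains a nonzero function of $L^p(\mathbb R^n)$ if and only if $n\le p\,e_L$. It contains a kernel if and only if $n\le e_L$.*

*Proof.* For necessity we may assume $L<\Lambda$. In a reduced network of depth at most $L$, assign the ripple $\eta_{j,\ell(i)}$ to neuron $i$. Conditions S1 and S3 are clear. The forms $u_i$ and $u_i-u_{i'}$, $i'<i$, contain only neurons of layers below $\ell(i)$. Since $1=A_{j,0}>A_{j,1}>\cdots$, each such form has $A_{m(P)}\ge A_{j,\ell(i)-1}=q_j^2h_i$. This is S2(a).

Apply Lemma 3 to all these patterns. Almost surely, every nonzero $F\in\mathcal N_L(\mathbb R^n)$ satisfies, for large $j$,
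$$\int_{Q_j}|F|^p\ge\tfrac12(2R_j/q_j)^n(A_{j,L}/q_j)^p=R_j^{\,n-pe_L-o(1)}.\tag{8}$$
So $F\notin L^p$ if $n>pe_L$.

For sufficiency we may assume $L\le\Lambda$. If $L=\Lambda$, take $e_L\ge n$ in Lemma 5. With $r$ from that lemma, define
$$v_1(t)=\delta_{\theta_1}^r\sigma(t),\qquad v_{\ell+1}(t)=\delta^r_{\theta_{\ell+1}v_\ell(t)}\sigma(b_{\ell+1}).$$
By (P), we can choose $\theta_\ell\in(0,1]$ and $b_\ell$ so that no $v_\ell$ vanishes identically. Each $v_\ell$ is bounded and lies in $\mathcal N_\ell(\mathbb R)$. By Lemma 5 and induction, for $\ell<L$ and large $j$,
$$|v_\ell(t)|\le CA_{j,\ell}\qquad\text{whenever }|t|\ge4R_{j-1}.\tag{9}$$

Let $v=v_{L-1}$ and, for $0<\theta\le1$ and $b\in\mathbb R$, put
$$F_{\theta,b}(x)=\delta^r_{\theta v(x_1)}\cdots\delta^r_{\theta v(x_n)}\sigma(b)\in\mathcal N_L(\mathbb R^n).$$
These functions are uniformly bounded because $\sigma$ is Lipschitz. If $|x_i|\ge4R_{j-1}$ for some $i$, apply Lemma 5 ii) to the $i$th factor. Each other factor multiplies the bound by at most $2^r$, so $|F_{\theta,b}(x)|\le CA_{j,L}$. The family therefore has a common majorant whose $p$th power has integral at most
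$$C+C\sum_jR_j^nA_{j,L}^p\le C+C\sum_jq_j^{-p\kappa_L}<\infty\qquad\text{when }n\le pe_L.$$
By (P) with order $rn$, some $F_{\theta,b}$ is nonzero at a point $(t_0,\dots,t_0)$ with $v(t_0)\ne0$.

Finally, (9) and $re_1>1$ give $v^r\in L^1$. Since $r$ is even, $\prod_iv(x_i)^r$ is a kernel. If $n\le e_L$, Lemma 2 with $K=rn$ shows that some $F_{\theta,b}$ is a kernel. ∎

**Remark 2.** The networks built in this proof use no skip connections. So Theorem 2 holds verbatim for ordinary multilayer perceptrons with at most $L$ hidden layers.

## 7. The growth laws are the only constraints

**Theorem 3.** *Let $k\ge1$, and let $(n_L)_{L\ge1}$ be a sequence in $\{1,2,\dots,\infty\}$. For each class in the table, $(n_L)$ is the dimension profile of an nAI in that class if and only if $n_1=1$ and the stated inequality holds for all $L$.*

| | Classes of activations | Inequality |
|---|---|---|
| a) | all; generalized sigmoids; $\mathbf{C1}_0$ together with $\mathbf{C2}_0$ | $n_{L+1}\ge n_L$ |
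| b) | bounded and monotone | $n_{L+1}\ge n_L+1$ |
| c) | $\mathbf{C2}_k$ | $n_{L+1}\ge kn_L$ |
| d) | $\mathbf{C1}_k$; $\mathbf{C1}_k$ together with $\mathbf{C2}_k$ | $n_{L+1}\ge kn_L+1$ |

*The activation can be taken $C^1$ in a) and b), $C^k$ in c) and d), and bounded and strictly increasing in b) and d).*

*Proof.* Necessity is Lemma 1 and Theorem 1.

For sufficiency, let $\Lambda$ be the first index with $n_\Lambda=\infty$, or $\infty$ if there is none. We use (7) with $\sigma_0$ the logistic function and $\lfloor e_\ell\rfloor=n_\ell$ for $1\le\ell<\Lambda$. Then $\eta\in L^1$, and $\sigma-\eta$ is bounded and increasing. Hence $\delta_1\sigma$ is a kernel and $\sigma$ is an nAI. By Lemma 1 and Theorem 2, its profile is almost surely $(n_L)$. It remains to place $\sigma$ in the required class.

For a), use the construction with $k=1$, $\lambda=0$ and $e_\ell=n_\ell+1-2^{-\ell}$. This sequence is strictly increasing and $e_1=3/2$. By Lemma 4, $\sigma$ is a Lipschitz generalized sigmoid with $\alpha=1/2$. This also proves c) for $k=1$. With the Gaussian as $\sigma_0$ and $j_0$ large, $\sigma$ is itself a bounded kernel, which covers $\mathbf{C1}_0$ and $\mathbf{C2}_0$.

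For c) with $k\ge2$, take $\lambda=0$ and $e_\ell=n_\ell$, and apply Lemma 4 i). For d), take $\lambda=1$ and $e_\ell=n_\ell$, and apply Lemma 4 i) and iii). The case $k=1$ of d) gives b). ∎

**Remark 3 (the question in [2]).** The choice $n_L\equiv1$ in a) has $e_L<2$ for all $L$. It gives a $C^1$ generalized sigmoid for which *no nonzero network of any depth is integrable on $\mathbb R^n$, $n\ge2$*. The function (1) with $k=1$ has iterated integral $(\sigma(\infty)-\sigma(-\infty))^n\ne0$. So it is nonzero, and hence not integrable.

For Lipschitz generalized sigmoids the dividing line is $n=1+\alpha$. For bounded $h$ we have $|\delta_h\sigma(t)|\le C\min\{|h|,(1+|t|)^{-1-\alpha}\}$. By induction, $|\mathfrak B(x)|\le C(1+|x|_\infty)^{-1-\alpha}$, which is integrable for $n<1+\alpha$. For $n>1+\alpha$, Theorem 2 with $\lambda=0$, $e_1=1+\alpha$ and all $e_\ell<n$ excludes every nonzero network. We do not decide the case of equality.

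**Remark 4 (arbitrary depth).** Let $D:\{2,3,\dots\}\to\{2,3,\dots,\infty\}$ be nondecreasing, and put $D(1)=1$. Apply a) with $n_L=\sup\{n:D(n)\le L\}$. For the resulting sigmoid, the least depth that gives density in $L^1(\mathbb R^n)$ is exactly $D(n)$. For instance, a thousand layers can fail on the plane while one more layer succeeds in every dimension.

The same holds arbitrarily $C^1$-close to softplus, GELU, SiLU and Mish. Take any of them as $\sigma_0$, and use $\delta_1^2\sigma$ as the one-dimensional kernel.

**Remark 5 (the best guarantee).** The smallest sequence in d) is $n_L=1+k+\dots+k^{L-1}$. For $k\ge2$, the depth $n$ in [2, Theorem 8] can thus be lowered to $\lceil\log_k((k-1)n+1)\rceil$ for every nAI in the class, and no further.

## 8. The $n$-fold composition is optimal in depth and in size

For a bounded increasing activation, (1) with $k=1$ is a kernel with $n$ hidden layers and $2n$ neurons.

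**Theorem 4.** *There is a bounded, strictly increasing $C^1$ activation satisfying $\mathbf{C1}_1$ and $\mathbf{C2}_1$, arbitrarily $C^1$-close to the logistic function, with the following property. For every $n$, each network on $\mathbb R^n$ with nonzero integrable output has at least $n$ hidden layers and at least $2n$ neurons.*

*Proof.* Start from the logistic function. At each stage $j\ge j_0$ and for each $H\in\{q,R\}$, add the ramp $q^{-1}\psi(t/H)$. Also add independent ripples of range $H$ with
$$A=R^{-a}q^{-5i},\qquad h=Hq^2A,\qquad\text{for all integers }0\le a\le j,\ 1\le i\le j.$$
By (5), the derivatives of these ripples total at most $Cj^2/(Hq^2)$ and vanish outside $[-2H,2H]$. On that interval the ramp has slope $1/(Hq)$. So for large $j_0$, the ramp and its ripples together have a derivative with values in $[0,2/(Hq)]$ and support in $[-3H,3H]$. Their sum also has uniform norm $O(1/q)$. Summing over $H$ and $j$ gives a random activation with the stated regularity.

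Let $F$ be a nonzero integrable output, represented by a reduced network with $N$ neurons and depth $L$. We apply Lemma 3 with two assignments, each depending only on the pattern.

*Depth.* Give a neuron of layer $\ell$ the ripple of range $R$ and amplitude $R^{-\ell}q^{-5\ell}$. Its mesh is $q^{-3}$ times the amplitude for layer $\ell-1$, so S2(a) holds as in Theorem 2. As in (8), $\|F\|_1\ge R_j^{\,n-L-o(1)}$. Hence $L\ge n$.

*Size.* Call neuron $i$ a *repeat* if $w_i\ne0$ and $w_i=w_{i'}$ for some $i'<i$. Let $a_i$ be the number of repeats among the first $i$ neurons. Give neuron $i$ the ripple of amplitude $A_i=R^{-a_i}q^{-5i}$, with range $q$ if $w_i=0$ and range $R$ otherwise. Conditions S1 and S3 hold. The $A_i$ decrease, so the forms in S2 have $A_{m(P)}\ge A_{i-1}$. There are three cases.

- If $w_i=0$, then $h_i=q^3A_i=A_{i-1}/q^2$, and S2(a) holds.
- If $i$ is a repeat, then $h_i=Rq^2A_i=A_{i-1}/q^3$, and S2(a) holds.
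- Otherwise $u_i$ and all $u_i-u_{i'}$ have nonzero linear part and $h_i\le R/q^3$, so S2(b) holds.

Lemma 3 gives $\|F\|_1\ge R_j^{\,n-a_N-o(1)}$. Hence there are at least $n$ repeats.

The vectors $w_1,\dots,w_N$ span $\mathbb R^n$. Otherwise $F$ would be affine on all lines in some direction, and integrability would force $F=0$. So at least $n$ distinct nonzero vectors occur among them, and their first occurrences are not repeats. Therefore $N\ge2n$. ∎

## 9. Conclusions

We have found all dimension profiles compatible with the hypotheses of the nAI framework. A bounded $k$th derivative multiplies the attainable dimension by $k$ with each layer, and an integrable one adds one further dimension. Nothing else is forced. The one-dimensional nAI property alone guarantees nothing even on the plane. For bounded increasing activations, the $n$-fold composition has the least depth and the least size that can be guaranteed.

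These lower bounds concern approximate identities and approximation on the whole space; universality on compact sets is unaffected. Our examples are random, and it would be interesting to have examples in closed form. We also do not know the least number of neurons that can be guaranteed under $\mathbf{C1}_k$ and $\mathbf{C2}_k$ when $k\ge2$.

## Appendix A. Proof of Lemma 3

For an integer $M\ge1$, let $\mathcal K_M$ consist of the networks with the given pattern whose parameters lie in $[-M,M]$, and whose nonzero parameters and nonzero differences of parameters have modulus at least $1/M$. These sets exhaust the pattern, so it suffices to treat one $M$. Constants may depend on $n$, $N$, $M$ and the deterministic bounds on $\sigma$, but not on the network or the realization. Let $j$ be large.

Since $\sigma$ is Lipschitz, $|u_i(x)|\le C(1+|x|)$. If $w_i=0$ and $\sigma_*$ is bounded, then $|u_i|\le C$. By S1 we therefore have $|u_i|\le H_i$ on $Q=Q_j$.

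**Step 1: sampling.** Fix a network in $\mathcal K_M$. Let $X_1,\dots,X_q$ be independent, uniform on $Q$, and independent of $\sigma$. Evaluate $\sigma$ at the points $T_{\nu,i}=u_i(X_\nu)$, $i\le N$, in lexicographic order of $(\nu,i)$. Each point is determined by the samples and the values of $\sigma$ read before it.

Let $\mathcal F_\nu$ be generated by $X_1,\dots,X_\nu$ and all values read for these samples. Call $(\nu,i)$ *fresh* if $T_{\nu,i}$ is at distance at least $2h_i$ from every earlier point. Let $E_{\nu,i}$ be the event that $(\nu,1),\dots,(\nu,i)$ are all fresh; $E_{\nu,0}$ is the sure event.

**Step 2: anti-concentration.** Let $P$ be a nonconstant form equal to $u_i$ with $i\le N+1$, or to $u_i-u_{i'}$ with $i'<i\le N$. We claim that for every $\mathcal F_{\nu-1}$-measurable $Z$ and every $\tau>0$,
$$\mathbb P\big(E_{\nu,i-1},\ |P(X_\nu)-Z|\le\tau\ \big|\ \mathcal F_{\nu-1}\big)\le M\tau/A_{m(P)}.\tag{10}$$

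If $m(P)=0$, then $P$ is affine and one coordinate of its linear part has modulus at least $1/M$. As $X_\nu$ is independent of $\mathcal F_{\nu-1}$, the probability is at most $M\tau q/R\le M\tau$.

Now let $m=m(P)\ge1$, so that $m\le i-1$. For $S\in\mathcal F_{\nu-1}$ and $\mu\in\mathbb Z$, put
$$S_\mu=S\cap\{(\nu,m)\text{ is fresh}\}\cap\{\mu-\tfrac12\le T_{\nu,m}/h_m<\mu+\tfrac12\}.$$
If $S_\mu$ is nonempty, then $|\mu|\le H_m/h_m+\frac12$, so the ripple assigned to neuron $m$ has a coefficient $\xi_\mu$. On $S_\mu$, every point $T$ evaluated before $T_{\nu,m}$ satisfies $|T/h_m-\mu|\ge\frac32$. It thus lies outside the support of the bump multiplied by $\xi_\mu$.

Start from an outcome in $S_\mu$ and change $\xi_\mu$ alone. By induction along the order of evaluation, none of those earlier points or values changes. Neither do $T_{\nu,m}$, $Z$, or membership in $S_\mu$. So $S_\mu$ does not depend on $\xi_\mu$. On $S_\mu$, the quantity $P(X_\nu)-Z$ is affine in $\xi_\mu$, with slope of modulus at least $A_m/M$. Integrating first in $\xi_\mu$ gives
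$$\mathbb P\big(S_\mu,\ |P(X_\nu)-Z|\le\tau\big)\le\frac{M\tau}{A_m}\,\mathbb P(S_\mu).$$
The sets $S_\mu$ are disjoint subsets of $S$ that cover $S\cap E_{\nu,i-1}$. Summing over $\mu$ proves (10).

If $\sigma_*$ is bounded and $P$ has linear part $w\ne0$, then $|P(x)-w\cdot x|\le C$. In that case we also have
$$\mathbb P\big(|P(X_\nu)-Z|\le\tau\ \big|\ \mathcal F_{\nu-1}\big)\le C(\tau+1)\,q/R.\tag{11}$$

**Step 3: one network.** Suppose that $(\nu,i)$ is the first evaluation for sample $\nu$ that is not fresh. Then $E_{\nu,i-1}$ holds, and there are two possibilities. Either $u_i(X_\nu)$ is within $2h_i$ of one of at most $qN$ points from earlier samples, or $|(u_i-u_{i'})(X_\nu)|<2h_i$ for some $i'<i$.

The second possibility cannot occur if $u_i-u_{i'}$ is a constant form, since S2(a) then gives $2h_i\le2/q^2<1/M$. Each of the remaining events has conditional probability at most $C/q^2$, by (10) under S2(a) and by (11) under S2(b). Hence $E_{\nu,N}$ fails with conditional probability at most $C/q$.

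If $u_{N+1}$ is a constant form, the lemma is immediate. Otherwise put $\tau=2q^{-1}\min_iA_i$ and apply (10) with $P=u_{N+1}$ and $Z=0$. We obtain
$$\mathbb P\big(|F(X_\nu)|\le\tau\mid\mathcal F_{\nu-1}\big)\le C/q\le\tfrac14.$$
Let $\Theta$ be the fraction of $Q$ on which $|F|\le\tau$. Since $F(X_\nu)$ is $\mathcal F_\nu$-measurable,
$$\mathbb E\,\Theta^q=\mathbb P\big(|F(X_\nu)|\le\tau\text{ for all }\nu\le q\big)\le4^{-q}.$$
Markov's inequality gives $\mathbb P(\Theta\ge\frac12)\le2^{-q}$.

**Step 4: all networks.** Suppose that the parameters of two networks in $\mathcal K_M$ differ by at most $\Delta$. Induction in (2) shows that their outputs differ by at most $CR\Delta$ on $Q$. By S3, the set $\mathcal K_M$ contains a deterministic net of mesh $\tau/(2CR)$ with at most $R^{C'}=e^{C'\sqrt q}$ points.

With probability at least $1-e^{C'\sqrt q}\,2^{-q}$, every point of the net has $\Theta<\frac12$. In that case every network in $\mathcal K_M$ has $|F|\ge\tau/2$ on at least half of $Q$. The failure probabilities are summable in $j$, and the Borel–Cantelli lemma finishes the proof. ∎

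## Appendix B. Proofs of results in Section 6

We use repeatedly that $A_{j,\ell+1}\le A_{j,\ell}/q_j^2$, so that $\sum_{\ell'\ge\ell}A_{j,\ell'}\le2A_{j,\ell}$.

*Proof of Lemma 4.* Since $h_{j,\ell}\le1$, (5) and (6) bound the derivatives of $\eta_{j,\ell}$ of orders $0,\dots,k$ by $Cq_j^{-2}$. Stage $j$ has at most $j$ ripples, and its ramp has $C^k$ norm $O(q_j^{-1})$. These bounds are summable. This proves i) and shows that (7) is a random activation.

The ripples of stage $j$ total at most $CR_j^{-e_1}q_j^{-2}$ and vanish unless $|t|\le2R_j$. This proves ii).

Under the hypothesis of iii), (6) improves the derivative bound to $CR_j^{-1}q_j^{-2}$, so the $L^1$ norms of these derivatives are summable. The derivatives of the ramp of orders $1,\dots,k$ have $L^1$ norm $O(q_j^{-1})$. On $[-2R_j,2R_j]$ the ramp has slope $R_j^{-1}q_j^{-1}$. For large $j$ this exceeds the bound $CjR_j^{-1}q_j^{-2}$ on the total slope of the ripples of that stage. ∎

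*Proof of Lemma 5.* For i), the interval $[t-r/2,t+r/2]$ misses $[-3R_{j-1},3R_{j-1}]$ when $j$ is large. All stages before $j$ are constant on it and contribute nothing. The ripples of stages $j'\ge j$ contribute at most $CA_{j,1}$. By (3), the ramps of those stages contribute at most $CR_j^{-r}$, and $\sigma_0$ contributes at most $Ce^{-R_{j-1}}$. Both are $o(A_{j,1})$, because $r>e_1$ and $R_{j-1}/\log R_j\to\infty$.

For ii), split $\sigma$ into four parts.

1. *The function $\sigma_0$, all ramps, and the ripples of stages before $j$.* Each of these ripples has inverse mesh at most $R_{j-1}^{\sqrt j}\,q_j^{\,j+2}=R_j^{o(1)}$, and their amplitudes are summable. The $r$th derivative of this part is therefore at most $R_j^{o(1)}$. By (3), its contribution is at most $R_j^{-re_\ell+o(1)}$.
2. *The ripples $\eta_{j,\ell'}$ with $\ell'\le\ell$.* By (3) and (5), they contribute at most $C(|h|/h_{j,\ell})^r\le R_j^{-r(e_\ell-e_{\ell-1})+o(1)}$.
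3. *The ripples $\eta_{j,\ell'}$ with $\ell'>\ell$, if there are any.* They contribute at most $C\sum_{\ell'>\ell}A_{j,\ell'}\le CA_{j,\ell+1}$.
4. *The ripples of later stages.* They contribute at most $CR_{j+1}^{-e_1}=CR_j^{-(j+1)e_1}$.

Since $A_{j,\ell+1}=R_j^{-e_{\ell+1}-o(1)}$ and $r(e_\ell-e_{\ell-1})>e_{\ell+1}$, parts 1, 2 and 4 are $o(A_{j,\ell+1})$. ∎
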